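# Learning Doubly-Selective Channels with Random Spreading Codes up to Kailath's Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—A doubly-selective channel with $N$ delay-Doppler coefficients is commonly learned by sending a random binary code of length $N_o$ and applying least squares. Known conditioning guarantees for random codes require the spread factor $\rho=N/N_o$ to be $O(1/\log N)$. This paper treats the range $1/\log N\le\rho\le1-\delta$, for any fixed $\delta>0$ and large on-grid channels with at least $N^\delta$ delays and $N^\delta$ Doppler shifts. With high probability, the code identifies the channel and the mean squared error is within a constant factor of that of an orthogonal design. Random binary codes therefore reach Kailath's limit $\rho=1$. At a fixed spread factor the error ratio converges to a limit that depends on $\rho$ alone. For small $\rho$ this limit is $1+\rho+\frac49\rho^2+O(\rho^3)$, which is less than the value $1/(1-\rho)$ for a matrix with independent Gaussian entries. Nevertheless, the least eigenvalue of the normalized Gram matrix is $\exp(-\Theta((\rho\log N)^{1/3}))$ once $\rho\log N$ exceeds a constant.**

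## I. Introduction

Bajwa, Sayeed and Nowak [1] probe a doubly-selective channel with a random binary spreading code and compare sparse estimators with least squares (LS). Two statements describe their LS benchmark. The sensing matrix is said, without proof, to have full column rank. The mean squared error (MSE) is shown to be at least $N/\mathcal E$, where $\mathcal E$ is the training energy. This leaves a natural question: *for which spread factors does the LS estimator exist, and what is its actual error?*

The rank statement cannot hold for every code, since the all-ones code violates it. Nor does the theory of matrices with independent entries apply. When $N$ is comparable to $N_o$, about $N_o^2$ entries are generated from only $N_o$ random bits.

We answer the question for large channels whose numbers of delays and Doppler shifts both grow at least as a power of $N$. At every fixed spread factor below one, the LS estimator exists with high probability and its MSE is asymptotic to $F(\rho)N/\mathcal E$. The factor $F(\rho)$ is finite and does not depend on how the spread is divided between delay and Doppler. The main step is a two-sided estimate for the number of small eigenvalues of the Gram matrix.

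### A. Relationship to Previous Work

Kailath [2] identified unit spread as the limit of channel identifiability, and Kozek and Pfander [3] proved that impulse trains reach it. In finite dimensions, any $N_o$ circular time-frequency shifts of a generic complex vector are linearly independent [4], [5]. Those results give no error bound and do not cover a prescribed finite alphabet.

The closest quantitative result is due to Pfander and Rauhut [6, Th. 3.1]. For a code with independent uniform phases, any fixed set of $N$ circular shifts is well conditioned with high probability if $N\log N\le cN_o$. Krahmer, Mendelson and Rauhut [7] obtain uniformity over supports, including for binary codes, at the price of further logarithms. Salanevich [8] studies the overcomplete case. For rectangular supports, our results extend from $\rho\asymp1/\log N$ to any $\rho<1$. They also show that the logarithm is necessary for a bounded condition number, but not for a bounded MSE ratio.

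Without Doppler shifts the sensing matrix is Toeplitz. Onatski and Kargin [9] prove that its normalized least singular value tends to zero for Gaussian codes at a fixed aspect ratio. Delays commute with one another and can be treated in the Fourier basis. Delays and Doppler shifts do not commute, and at a constant spread factor their commutator is not small. Lemma 3 below is our substitute for diagonalization.

Several ideas in the proofs are borrowed. Combining nets with small-ball estimates is standard for least singular values [10], and the characteristic-function method for small balls goes back to Esseen [11]. Reducing a spectral edge to rare local events comes from the theory of Lifshitz tails [12]. Obtaining lower bounds from a complex shift is in the spirit of Herman [13]. Our moment calculation adapts the permutation expansion of [6].

*Notation:* We write $e(x)=\exp(2\pi\mathrm i x)$ and $\log^+x=\max(\log x,0)$. The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\cdots$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Transposition and conjugate transposition are $(\cdot)'$ and $(\cdot)^\dagger$. Constants $c,C>0$ may change from line to line and depend only on $\delta$ unless stated otherwise.

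*Organization:* Section II gives the model, Section III states the results, and Section IV discusses their scope. The proofs are in the Appendix.

## II. Channel and Training Model

### A. Sensing Phase

We use the discrete model of [1, Sec. III]. The channel has $L$ delays and $Q=2K+1$ Doppler shifts, so $N=LQ$. Write $n=N_o$ and $\rho=N/n$. The code is $x_m=\sqrt{\mathcal E/n}\,\xi_m$, where $\xi_0,\dots,\xi_{n-1}$ are independent uniform signs, and $x_m=0$ for all other $m$. The receiver observes $\mathbf y=\mathbf X\mathbf h+\mathbf z$ with $\mathbf z\sim\mathcal{CN}(\mathbf 0,\mathbf I)$ and

$$(\mathbf X\mathbf h)_m=\sum_{\ell=0}^{L-1}\sum_{k=-K}^{K}h_{\ell,k}\,e(km/n)\,x_{m-\ell},\qquad 0\le m\le n+L-2. \tag{1}$$

*Definition 1 (Admissible Dimensions):* Fix $\delta\in(0,1/2)$. The dimensions are $\delta$-admissible if

$$\min(L,Q)\ge N^\delta\qquad\text{and}\qquad \frac1{\log N}\le\rho\le1-\delta .$$

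### B. Estimation Phase

Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $\mathbf X^\dagger\mathbf X/\mathcal E$, and let $\mathcal N(s)$ count those that are at most $s$. If $\lambda_1>0$, the LS error averaged over the noise is

$$\mathrm{MSE}=\operatorname{tr}(\mathbf X^\dagger\mathbf X)^{-1}=\frac1{\mathcal E}\sum_{i=1}^N\frac1{\lambda_i}\ \ge\ \frac N{\mathcal E},$$

where the inequality is [1, Lemma 1]. All probabilities in Section III refer to the choice of code.

Counting rows shows that $\lambda_1>0$ forces $\rho<Q/(Q-1)$. So no code works at a fixed $\rho>1$ when $Q$ is large. Some codes fail much earlier. For the all-ones code, $(1-e(m/n))(x_m-x_{m-1})=0$ for every $m$, which gives $\lambda_1=0$ whenever $L\ge2$ and $K\ge1$.

## III. Learning with a Random Spreading Code: Main Results

### A. Identifiability and Conditioning

*Theorem 1:* There are $c_1,c_2,u_0>0$, depending only on $\delta$, such that the following holds for $\delta$-admissible dimensions with $N$ sufficiently large. For $u_0\le u\le\frac\delta5\log N$,

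$$e^{-c_1u^3/\rho}\ \le\ \frac{\mathbb E\,\mathcal N(e^{-u})}{N}\ \le\ e^{-c_2u^3/\rho}. \tag{2}$$

The exponent has a simple interpretation. A transfer function can be confined, up to an error $e^{-u}$, to about $u\times u$ coherence cells. Each cell holds $1/\rho$ signal dimensions. The channel goes unnoticed if the code is as small as $e^{-u}$ in all $u^2/\rho$ of these dimensions, and this has probability $\exp(-\Theta(u^3/\rho))$. The upper bound in (2) shows that no much likelier mechanism exists, even when $\rho$ is close to one.

*Theorem 2:* For $\delta$-admissible dimensions with $N$ sufficiently large, $\mathbf X$ has full column rank with probability at least $1-\exp(-c_3\log^3N)$. If also $\rho\log N\ge c_4$, then with probability at least $1-1/N$,

$$c_5(\rho\log N)^{1/3}\ \le\ \log(1/\lambda_1)\ \le\ c_6(\rho\log N)^{1/3}. \tag{3}$$

The positive constants $c_3,\dots,c_6$ depend only on $\delta$.

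### B. Mean Squared Error

The small eigenvalues turn out to be too few to spoil the average error.

*Theorem 3:*

(i) For $\delta$-admissible dimensions with $N$ sufficiently large, $\mathrm{MSE}\le c_7N/\mathcal E$ with probability at least $1-1/N$, where $c_7$ depends only on $\delta$.

(ii) There is a function $F:(0,1)\to[1,\infty)$ with the following property. For every $\delta$, along every $\delta$-admissible sequence with $N\to\infty$ and $\rho\to\rho_*\in(0,1)$,

$$\frac{\mathcal E}{N}\,\mathrm{MSE}\ \longrightarrow\ F(\rho_*)\quad\text{in probability.}$$

(iii) As $\rho\to0$, $F(\rho)=1+\rho+\frac49\rho^2+O(\rho^3)$.

For an $n\times N$ matrix with independent $\mathcal{CN}(0,\mathcal E/n)$ entries, the inverse Wishart formula gives the factor $1/(1-\rho)=1+\rho+\rho^2+\cdots$. At every sufficiently small fixed $\rho$, the spreading code therefore has a strictly smaller limiting MSE than the Gaussian matrix, although its condition number diverges.

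## IV. Discussion

First, the results also evaluate the oracle benchmark of [1] for a single cluster. Suppose a sparse channel occupies a known rectangle of $D$ coefficients with admissible dimensions. The corresponding Gram matrix is unitarily equivalent to one of the form studied here. If $D/N_o\to\rho_*\in(0,1)$, the oracle MSE is thus asymptotic to $F(\rho_*)D/\mathcal E$ in probability.

Second, the lower bound in (3) shows that Theorem 3 cannot be obtained by proving that $\mathbf X/\sqrt{\mathcal E}$ is close to an isometry. That property fails with high probability when $\rho\log N\to\infty$.

Finally, the results are asymptotic and concern the on-grid model (1). They do not cover bounded $L$ or $K$, or the regime $\rho\to1$. We have no closed form for $F$, and the comparison with the Gaussian matrix is proved only for small $\rho$.

## APPENDIX

Throughout, the dimensions are $\delta$-admissible and $N$ is large. The letter $J$ denotes an integer with $J_0\le J\le\frac\delta4\log N$, where $J_0=J_0(\delta)$ is large. We put $\epsilon=e^{-J}$.

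### A. Preliminaries

On $\mathbb C^{\mathbb Z_n}$, let $(Tv)_m=v_{m-1}$ and $(Mv)_m=e(m/n)v_m$. Put $\beta=\delta/20$ and

$$\mathcal A_s=\operatorname{span}\{M^kT^\ell:\ |\ell|\le(\tfrac12+s\beta)L,\ |k|\le(\tfrac12+s\beta)Q\},\qquad s=0,1,2 .$$

The space $\mathcal A_2$ has $L'\in[L,(1+5\beta)L]$ delays and $Q'\in[Q,(1+5\beta)Q]$ Doppler shifts. Hence $N'=L'Q'$ satisfies

$$N'\le2N,\qquad \rho':=N'/n\le1-\delta/2 .$$

For $A=\sum a_{\ell,k}M^kT^\ell\in\mathcal A_2$, define the transfer function

$$\sigma_A(t,f)=\sum a_{\ell,k}\,e(kt/Q-\ell f/L).$$

It is entire on $\mathbb C^2$. For real arguments it lives on the torus $\mathbb T=(\mathbb R/Q\mathbb Z)\times(\mathbb R/L\mathbb Z)$, on which we use the maximum distance. We give $\mathcal A_2$ the Hilbert norm

$$\|A\|_\circ^2=\int_{\mathbb T}|\sigma_A|^2=N\sum|a_{\ell,k}|^2=\rho\|A\|_F^2 .$$

By Cauchy–Schwarz,

$$\|A\|\le\sqrt2\|A\|_\circ,\qquad |\sigma_A(z)|\le\sqrt2\|A\|_\circ\, e^{2\pi\|\operatorname{Im}z\|_1},\qquad \|\text{any column of }A\|^2\le\frac{2\|A\|_\circ^2}L. \tag{4}$$

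Let $A_z$ be the matrix with transfer function $\sigma_A(\cdot+z)$, for $z\in\mathbb C^2$. As $z$ runs over the fine grid $\mathcal Z=\frac Qn\mathbb Z\times\frac Ln\mathbb Z\subset\mathbb T$, the matrix $A_z$ runs over the conjugates of $A$ by all $n^2$ time-frequency shifts. The average of these conjugates is $(\operatorname{tr}A/n)I$, an identity valid for every $n\times n$ matrix.

The coarse grid $\Gamma=\frac Q{Q'}\mathbb Z\times\frac L{L'}\mathbb Z\subset\mathbb T$ has $N'$ points. Sampling $\sigma_A$ on $\Gamma$ is a bijection $\mathcal A_2\to\mathbb C^\Gamma$, and

$$\sum_\Gamma|\sigma_A|^2=(N'/N)\|A\|_\circ^2 .$$

The matrix $A$ is real exactly when $\sigma_A(t,-f)=\overline{\sigma_A(t,f)}$ on $\Gamma$.

A *patch* $S$ consists of the points of $\Gamma$ within distance $BJ$ of some point $(t,f)$ or of its mirror image $(t,-f)$, where $B=100/\beta$. Thus $|S|\le CJ^2$. Let $\mathcal V_S$ be the space of $A\in\mathcal A_2$ whose samples vanish on $\Gamma\setminus S$, and let $\Pi_S$ be the orthogonal projection onto it.

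*Lemma 1:* (a) Let $W$ be a real matrix with $n$ columns, each of norm at most $b$, and put $\tau=2ne^{-1/(2b^2)}$. Then

$$\det(I+2W'W)^{-1/2}-2\tau\ \le\ \mathbb E\,e^{-\|W\xi\|^2/2}\ \le\ \det(I+W'W)^{-1/2}+\tau .$$

(b) Let $\mathcal T$ be a linear map from a finite-dimensional Hilbert space into $\mathcal A_2$, with Hilbert–Schmidt norm $\|\mathcal T\|_{HS}$. With probability at least $1-e^{-J^4/(16\rho)}$,

$$\sqrt\rho\,\|\mathcal T(v)\xi\|\le J^2\|\mathcal T\|_{HS}\|v\|\qquad\text{for all }v .$$

*Proof:* (a) For a standard Gaussian vector $g$, the expectation equals $\mathbb E_g\prod_m\cos((W'g)_m)$. The event $\|W'g\|_\infty>1$ has probability at most $\tau$. On its complement, use $e^{-x^2}\le\cos x\le e^{-x^2/2}$ for $|x|\le1$.

(b) Normalize $\|\mathcal T\|_{HS}=1$. Let $W$ stack the real and imaginary parts of the images of an orthonormal basis. Then $\|\mathcal T(v)\xi\|\le\|W\xi\|\|v\|$, $\|W\|^2\le2$ and $\|W\|_F^2=1/\rho$. Since $\cosh x\le e^{x^2/2}$,

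$$\mathbb E\,e^{\|W\xi\|^2/8}=\mathbb E_g\prod_m\cosh\big((W'g)_m/2\big)\le\det(I-W'W/4)^{-1/2}\le e^{1/(4\rho)} .$$

Markov's inequality gives the claim. ■

*Lemma 2:* There is a matrix $G$, with coefficients supported on $|\ell|\le\beta L$ and $|k|\le\beta Q$, such that:

(a) $c\le\|G\|_\circ\le CJ$, and every coefficient of $G$ has modulus at most $CJ^2/N$.

(b) For each $z\in\mathcal Z$ there is a patch $S$ for which the map $A\mapsto(I-\Pi_S)(G_zA)$ on $\mathcal A_1$ has Hilbert–Schmidt norm at most $\epsilon^4$.

(c) $G$ is within Frobenius distance $\epsilon^3/\sqrt\rho$ of a matrix of rank at most $CJ^2/\rho$. If $z\in\mathcal Z$ has $z_1\in[Q/4,3Q/4]$, the first $L$ rows of $G_z$ have Frobenius norm at most $\epsilon^4/\sqrt\rho$.

(d) $\|G\|_F^2\le CJ^2\|GG^\dagger\|_F^2$.

*Proof:* Let $\mathsf d_a(\theta)=\frac{\sin((2a+1)\pi\theta)}{(2a+1)\sin\pi\theta}$. Take $\sigma_G(t,f)=w(t)\phi(f)$ with

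$$w(t)=\mathsf d_{\lfloor\beta Q/J\rfloor}(t/Q)^J,\qquad \phi(f)=\mathsf d_{\lfloor\beta L/J\rfloor}(f/L)^J .$$

On their centered periods, both functions are bounded in modulus at the point $x$ by $\min\{1,(J/(2\beta|x|))^J\}$. The integral of this bound is at most $CJ$. The integral of its square over $|x|\ge BJ-1$ is at most $CJ\epsilon^{10}$. The same estimates hold for Riemann sums of mesh at most one.

This gives the upper bounds in (a). The lower bound follows from $w(0)=\phi(0)=1$ and Bernstein's inequality $|w'|,|\phi'|\le2\pi$.

For (b), the commutation relation between $T$ and $M$ gives

$$\sigma_{G_zA}(t,f)=w(t+z_1)\sum a_{\ell,k}\,\phi(f+z_2+kL/n)\,e(kt/Q-\ell f/L).$$

As a functional of $A$, this has norm at most $\sqrt2\,|w(t+z_1)|\max_{|\nu|\le1}|\phi(f+z_2+\nu)|$. Center $S$ at $-z$. The squared norms then sum over $\Gamma\setminus S$ to at most $CJ^2\epsilon^{10}\le\epsilon^8$.

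For (c), multiply $G$ on the right by the unitary Fourier matrix. The entries become

$$n^{-1/2}\,w(mQ/n)\,\phi(qL/n)\,e(mq/n),\qquad -n/2<m,q\le n/2 .$$

Those with $|mQ/n|>BJ$ or $|qL/n|>BJ$ have total square at most $\epsilon^8/\rho$. This proves the statement about rows. For the other entries, $|mq/n|\le B^2J^2/\rho$. Replace $e(mq/n)$ by the first $d=\lceil50B^2J^2/\rho\rceil$ terms of its Taylor series. The resulting block has rank at most $d$, and the relative error in each entry is at most $(2\pi e/50)^d\le e^{-d}$.

By (a) and (c), the largest $d$ singular values carry at least half of $\|G\|_F^2\ge c/\rho$. Hence $\|GG^\dagger\|_F^2\ge\|G\|_F^4/(4d)$, which gives (d). ■

### B. A Determinant Inequality

For $A\in\mathcal V_S$, define

$$\mathcal D(A)=\sum_i\log^+\frac{s_i(A)}\epsilon,\qquad \Sigma(A)=\sum_{\zeta\in S}\log^+\frac{|\sigma_A(\zeta)|}\epsilon .$$

The first quantity controls the probability that $A$ nearly annihilates the code. The second measures the cost of describing $A$ to precision $\epsilon$. The next lemma compares them with the coefficient $\rho'$, which is what allows every $\rho<1$.

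*Lemma 3:* There is $c_0>0$ with the following property. For every $\eta>0$ and $J\ge J_0(\delta,\eta)$, every patch $S$, and every real $A\in\mathcal V_S$ with $\frac12\le\|A\|_\circ\le2$,

$$\Sigma(A)\le\rho'\,\mathcal D(A)+\eta J^3,\qquad \mathcal D(A)\ge c_0J^3/\rho .$$

*Proof:* Write $\sigma=\sigma_A$. Some $\zeta_0\in S$ has $|\sigma(\zeta_0)|\ge c/J$, and so does its mirror image. Let $\Omega\subset\mathbb T$ be the $J$-neighborhood of $S$.

Fix $\kappa\in(0,1]$ and put

$$r=\kappa J,\qquad \epsilon'=\epsilon e^{4\pi r},\qquad v=\log^+(|\sigma|/\epsilon').$$

The function $v$ is plurisubharmonic, and $v\le CJ$ on $\Omega+\mathrm i[-r,r]^2$ by (4). Let $y\in[-r,r]^2$ have independent coordinates with density $\chi(s)=2\sqrt{r^2-s^2}/(\pi r^2)$. We will prove that

$$\rho\,\mathcal D(A)\ \ge\ \mathcal I-o(J^3),\qquad\text{where }\ \mathcal I=\mathbb E_y\int_\Omega v(x+\mathrm iy)\,dx. \tag{5}$$

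Here and below, $o(\cdot)$ refers to $J\to\infty$ with $\delta$ and the auxiliary parameters fixed. It is uniform in $A$, $S$, $N$ and $\rho$.

*Step 1: Most complex points are regular.* Fix a large $\gamma$ and put $r_0=J^{1/4}$. Call $z\in\mathbb C^2$ *regular* if two conditions hold:

- $\sigma$ has no zero within Euclidean distance $2r_0$ of $z$.
- Within distance $r_0$ of $z$, the first derivatives of $\log\sigma$ are bounded by $\gamma$ and its second derivatives by $J^{-1/2}$.

We claim that the irregular points of $\Omega+\mathrm i[-r,r]^2$ have volume at most $(C/\gamma+o(1))J^4$.

This set is covered by the balls of radius $R=CJ$ about $\zeta_0$ and its mirror image, so it suffices to treat one of them, $\mathbb B_R$. The function $U=\log|\sigma|$ is subharmonic on $\mathbb R^4$. It is at most $CJ$ on $\mathbb B_{8R}$ and at least $-J$ at the center. Therefore $\int_{\mathbb B_{8R}}|U|\le CJ^5$.

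Testing against a smooth cutoff shows that the Riesz measure of $U$, restricted to $\mathbb B_{4R}$, has mass at most $CJ^3$. Call this restriction $\mu$. It is supported on the zeros of $\sigma$. The Riesz decomposition on $\mathbb B_{4R}$ reads

$$U(z)=U_0(z)-c\int|z-\zeta|^{-2}d\mu(\zeta),$$

where $U_0$ is harmonic with $L^1$ norm at most $CJ^5$. So $|\nabla U_0|\le C$ and $|\nabla^2U_0|\le C/J$ on $\mathbb B_{2R}$.

By Lelong's inequality [14], a ball of radius $r_0$ centered at a zero of $\sigma$ has Riesz mass at least $cr_0^2$. The $\mu$-mass of the ball of radius $3r_0$ about $z$ has integral in $z$ at most $Cr_0^4J^3$. Thus the points of $\mathbb B_R$ within $2r_0$ of a zero have volume at most $Cr_0^2J^3=o(J^4)$.

For any other $z\in\mathbb B_R$, the first and second derivatives of $\log\sigma$ within distance $r_0$ of $z$ are bounded, respectively, by

$$C+C\int|z-\zeta|^{-3}d\mu(\zeta),\qquad \frac CJ+C\int_{|z-\zeta|\ge1}|z-\zeta|^{-4}d\mu(\zeta).$$

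The two integrals have $L^1(\mathbb B_R)$ norms at most $CJ^4$ and $CJ^3\log J$. Markov's inequality proves the claim.

*Step 2: A shifted channel has many large singular values.* Fix an integer $\Lambda\ge2$. The set $\Omega$ has time extent $O(J)$, far less than $Q$, so we regard it as a subset of the cylinder $\mathbb R\times(\mathbb R/L\mathbb Z)$. On this cylinder consider the lattice

$$\omega_{p,q}=\big(p(\Lambda+2)\rho,\ q/\Lambda\big),\qquad p\in\mathbb Z,\quad q\in\mathbb Z/\Lambda L\mathbb Z .$$

Its cells have area $\rho(\Lambda+2)/\Lambda$. For $z=x+\mathrm iy$, let $\mathcal G$ be the set of $(p,q)$ such that $x+\omega_{p,q}\in\Omega$ and $z+\omega_{p,q}$ is regular. Then $|\mathcal G|\le CJ^2/\rho$.

Average over $y$, and over $x$ uniform in a cell. By Step 1, some $z$ satisfies

$$\rho\sum_{\mathcal G}v(z+\omega_{p,q})\ \ge\ \mathcal I-\Big(\frac C\Lambda+\frac C{\kappa^2\gamma}+o(1)\Big)J^3. \tag{6}$$

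Fix this $z$. In the rest of this step, constants may depend on $\Lambda$ and $\gamma$.

We test $A_z$ on tones with guard intervals. For $(p,q)\in\mathcal G$, the input equals $(\Lambda L)^{-1/2}e(qm/\Lambda L)$ at chip $p(\Lambda+2)L+m$ for $-L\le m<(\Lambda+1)L$, and is zero elsewhere. The blocks belonging to different $p$ are disjoint modulo $n$. The matrix with these inputs as columns has norm at most $\sqrt2$.

In each block, keep only the outputs with $0\le m<\Lambda L$. These depend only on inputs in the same block. The response to input $(p,q)$ is exactly

$$\sigma(z+\omega_{p,q})\cdot\psi_{p,q}(m)\,\frac{e(qm/\Lambda L)}{\sqrt{\Lambda L}},\qquad \psi_{p,q}(m)=\frac{\sigma\big(z+\omega_{p,q}+(mQ/n,0)\big)}{\sigma(z+\omega_{p,q})} .$$

Write the response matrix as $\Phi\operatorname{diag}(\sigma(z+\omega_{p,q}))$. Its singular values are at most $\sqrt2\,s_i(A_z)$.

Since $mQ/n\le\Lambda$, regularity bounds the supremum and the total variation of $\log\psi_{p,q}$ by $\gamma\Lambda$. Define $\Psi$ like $\Phi$, with $1/\overline{\psi_{p,q}}$ in place of $\psi_{p,q}$. It is block diagonal, with $O(J)$ columns of bounded norm in each block. So $\|\Psi\|\le C\sqrt J$.

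The matrix $\Psi^\dagger\Phi$ is block diagonal with unit diagonal. Its other entries within a block are

$$\frac1{\Lambda L}\sum_{m=0}^{\Lambda L-1}\frac{\psi_{p,q}(m)}{\psi_{p,q'}(m)}\,e\Big(\frac{(q-q')m}{\Lambda L}\Big).$$

Let $d\ge1$ be the cyclic distance between $q$ and $q'$. Summation by parts bounds this entry by $C/d$. If $d\le r_0$, the logarithm of the ratio is a mixed second difference of $\log\sigma$ over a rectangle with sides at most $\Lambda$ and $d/\Lambda$. By regularity, the entry is then at most $2dJ^{-1/2}$. Consequently,

$$\|\Psi^\dagger\Phi-I\|_F^2\le C|\mathcal G|\big(r_0^3/J+1/r_0\big)\le CJ^{7/4}/\rho .$$

Hence there is a subspace of codimension $b\le CJ^{7/4}/\rho$ on which $\|\Psi^\dagger\Phi a\|\ge\|a\|/2$. On that subspace $\|\Phi a\|\ge2\|a\|/J$ for large $J$.

Let $\alpha_1\ge\alpha_2\ge\cdots$ list the numbers $|\sigma(z+\omega_{p,q})|$ over $\mathcal G$. The min-max principle gives $s_i(A_z)\ge\alpha_{i+b}/J$ for $i\le|\mathcal G|-b$. Therefore

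$$\sum_{i\le|\mathcal G|}\log^+\frac{s_i(A_z)}{\epsilon'}\ \ge\ \sum_{\mathcal G}v(z+\omega_{p,q})-CJb-|\mathcal G|\log J. \tag{7}$$

The two subtracted terms are $o(J^3)/\rho$.

*Step 3: Removing the shift.* Let $k\le|\mathcal G|$ be the number of positive terms on the left of (7). We may assume $k\ge1$. Let $P_1$ and $P_2$ contain the leading $k$ left and right singular vectors of $A_z$, and put

$$\Theta(\zeta)=\det(P_1^\dagger A_\zeta P_2).$$

This is a trigonometric polynomial with frequencies in $[-k,k]^2$. The maximum principle in each variable gives

$$\prod_{i\le k}s_i(A_z)=|\Theta(z)|\le e^{4\pi rk}\sup_{\mathbb T}|\Theta| .$$

The grid $\mathcal Z$ has mesh at most $\rho N^{-\delta}$, and $k\rho N^{-\delta}\le CJ^2e^{-4J}$. Bernstein's inequality therefore gives $\sup_{\mathbb T}|\Theta|\le2\max_{\mathcal Z}|\Theta|$.

For $\zeta\in\mathcal Z$, the matrix $A_\zeta$ is unitarily equivalent to $A$, so $|\Theta(\zeta)|\le\prod_{i\le k}s_i(A)$. Thus the left side of (7) is at most $\mathcal D(A)+\log2$. Since $\Lambda$ and $\gamma$ can be arbitrarily large, (6) and (7) prove (5).

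*Step 4: Returning to the samples.* For $\zeta\in S$, the value $v(\zeta)$ is at most the average of $v$ over the polydisc of radius $r$ about $\zeta$. We sum these inequalities over $S$.

In one variable, on a grid of spacing $d\in[\frac12,1]$, the averaging kernels sum to at most $\chi(y)/d+1/(\pi r^2)$ at height $y$. The two spacings of $\Gamma$ have product $N/N'$. It follows that

$$\sum_Sv\le(N'/N)\,\mathcal I+CJ^3/r .$$

Together with (5), this gives

$$\Sigma(A)\le\sum_Sv+4\pi r|S|\le\rho'\mathcal D(A)+(C\kappa+o(1))J^3 .$$

A small choice of $\kappa$ proves the first assertion.

For the second, take $\kappa=1/(16\pi)$, so that $v(\zeta_0)\ge J/2$. The averaging kernel of a disc of radius $r/2$ is at most $4\chi(y)/(\sqrt3\,r)$. Hence $v(\zeta_0)\le6\mathcal I/r^2$. So $\mathcal I\ge cJ^3$, and (5) completes the proof. ■

### C. Proof of Theorem 1

We first show that one patch is unlikely to hide a channel.

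*Lemma 4:* For each patch $S$, with probability at least $1-e^{-cJ^3/\rho}$,

$$\sqrt\rho\,\|A\xi\|\ge\tfrac\epsilon2\|A\|_\circ\qquad\text{for all }A\in\mathcal V_S .$$

*Proof:* The space $\mathcal V_S$ is closed under entrywise conjugation, and $\xi$ is real. By splitting into real and imaginary parts, it suffices to treat real $A$ with $\|A\|_\circ=1$.

Let $\mathcal R$ be the set of real $A_0\in\mathcal V_S$ with $\frac12\le\|A_0\|_\circ\le2$ whose samples lie in $\epsilon J^{-5}\mathbb Z[\mathrm i]$. Then $|\mathcal R|\le e^{CJ^3}$. Rounding shows that each such $A$ is within $C\epsilon J^{-4}$ of $\mathcal R$.

By Lemma 1(b), the bound $\sqrt\rho\|A\xi\|\le CJ^3\|A\|_\circ$ holds on all of $\mathcal V_S$, except with probability $e^{-J^4/(16\rho)}$. When it holds, a failure of the lemma produces some $A_0\in\mathcal R$ with $\sqrt\rho\|A_0\xi\|\le\epsilon$.

Apply Lemma 1(a) to $W=A_0/\epsilon$. By (4) and $L\epsilon^2\ge N^{\delta/2}$, we have $\tau\le\exp(-N^{\delta/3})$. Therefore

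$$\Pr\big(\sqrt\rho\|A_0\xi\|\le\epsilon\big)\le e^{1/(2\rho)}\big(e^{-\mathcal D(A_0)}+\exp(-N^{\delta/3})\big). \tag{8}$$

Write $\mathcal D=\rho'\mathcal D+(1-\rho')\mathcal D$ and use Lemma 3 with $\eta=\delta c_0/4$. This gives

$$\mathcal D(A_0)\ge\Sigma(A_0)+\frac{\delta c_0}{4}\,\frac{J^3}\rho .$$

The sum $\sum_{\mathcal R}e^{-\Sigma(A_0)}$ is bounded by a product over the mirror orbits in $S$. A pair of points carries one complex sample $s$ with $|s|\le3$, and contributes at most $\sum_s\min(1,\epsilon^2/|s|^2)\le CJ^{11}$. A point equal to its mirror image carries one real sample and contributes at most $CJ^6$. So the sum is at most $e^{CJ^2\log J}$.

Now sum (8) over $\mathcal R$. The terms involving $\exp(-N^{\delta/3})$ are negligible because $J^3/\rho\le\log^4N$. ■

*Upper bound in (2).* Call $z\in\mathcal Z$ *good* if the conclusion of Lemma 4 holds for the patch of Lemma 2(b), and that of Lemma 1(b) holds for the map of Lemma 2(b). The fraction $\varphi$ of points that are not good satisfies $\mathbb E\varphi\le e^{-cJ^3/\rho}$.

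For good $z$ and all $A\in\mathcal A_1$, the triangle inequality gives

$$\sqrt\rho\|G_zA\xi\|\ge\tfrac\epsilon2\|G_zA\|_\circ-\epsilon^3\|A\|_\circ .$$

Consequently,

$$\epsilon^2\|G_zA\|_F^2\le8\|G_zA\xi\|^2+8\epsilon^6\|A\|_F^2. \tag{9}$$

To a channel $\mathbf h$ associate $H=T^{-\lfloor L/2\rfloor}\sum h_{\ell,k}M^kT^\ell\in\mathcal A_0$. Then $\|H\|_F^2=n\|\mathbf h\|^2$. Up to a shift and scaling, $H\xi$ is obtained by adding the last $L-1$ outputs in (1) to the first $L-1$. So

$$\|H\xi\|^2\le\frac{2n}{\mathcal E}\|\mathbf X\mathbf h\|^2. \tag{10}$$

Put $Y=GG^\dagger$. Apply (9) to $A=G_z^\dagger H$ and sum over the good $z$. The averaging identity over $\mathcal Z$ and Lemma 2(d) give

$$\epsilon^2\big(\|H\|_F^2-\mathcal B(H)\big)\le8\|H\xi\|^2+CJ^2\epsilon^6\|H\|_F^2,$$

where

$$\mathcal B(H)=\frac1{n\|Y\|_F^2}\sum_{z\text{ not good}}\|Y_zH\|_F^2 .$$

The $N$-dimensional space of these matrices $H$ has a Frobenius-orthonormal basis consisting of unitaries divided by $\sqrt n$. So the nonnegative quadratic form $\mathcal B$ has trace $N\varphi$.

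It follows that $\mathcal B(H)\le\frac12\|H\|_F^2$ on a subspace of codimension at most $2N\varphi$. On that subspace $\|H\xi\|^2\ge\epsilon^2\|H\|_F^2/32$. By (10) and the min-max principle, $\mathcal N(\epsilon^3)\le2N\varphi$. Take $J=\lfloor u/3\rfloor$.

*Lower bound in (2).* For $z\in\mathcal Z$, let $\mathbf h_z$ be the coefficient vector of $G_zT^{\lfloor L/2\rfloor}$. It is a valid channel in (1), and $\mathbf X\mathbf h_z=\sqrt{\mathcal E/n}\,\tilde H\xi$. Here $\tilde H$ is obtained from $G_zT^{\lfloor L/2\rfloor}$ by moving some entries of its first $L-1$ rows into new rows, within the same columns.

Suppose $z_1\in[Q/4,3Q/4]$. By Lemma 2(c), $\tilde H$ is within Frobenius distance $2\epsilon^3/\sqrt\rho$ of a matrix of rank at most $CJ^2/\rho$. Also $\|\tilde H\|\le\|\mathbf h_z\|_1\le CJ$.

Let $W$ stack the real and imaginary parts of $\tilde H/\epsilon$. These two facts give $\log\det(I+2W'W)\le CJ^3/\rho$. Lemma 1(a) applies, again with $\tau\le\exp(-N^{\delta/3})$, and yields

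$$\Pr\big(\|W\xi\|^2\le J^4/\rho\big)\ge e^{-CJ^3/\rho}-2\tau-e^{-J^4/(2\rho)}\ge\tfrac12e^{-CJ^3/\rho}.$$

On this event,

$$\frac{\|\mathbf X\mathbf h_z\|^2}{\mathcal E\|\mathbf h_z\|^2}=\frac{\|\tilde H\xi\|^2}{\|G\|_F^2}\le CJ^4\epsilon^2\le\frac\epsilon2 .$$

Let $P$ project onto the eigenvectors with $\lambda_i\le\epsilon$. The last inequality forces $\|P\mathbf h_z\|^2\ge\frac12\|\mathbf h_z\|^2$.

By orthogonality of characters, the average of $\mathbf h_z\mathbf h_z^\dagger/\|\mathbf h_z\|^2$ over $\mathcal Z$ is diagonal. Its entries are at most $CJ^4/N$ by Lemma 2(a). At least a third of the points of $\mathcal Z$ satisfy the condition on $z_1$. Taking the trace against $P$ and then expectations gives

$$\frac{CJ^4}N\,\mathbb E\,\mathcal N(\epsilon)\ge\frac1{12}e^{-CJ^3/\rho}.$$

Take $J=\lceil u\rceil$. ■

### D. Proof of Theorem 2

The rank statement follows from Markov's inequality and (2) with $u=\frac\delta5\log N$. Taking $u_1=c_6(\rho\log N)^{1/3}$ with $c_6$ large gives

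$$\Pr(\lambda_1\le e^{-u_1})\le N^{-2}. \tag{11}$$

This holds for all admissible $\rho$.

For the other direction, divide the code into $\lceil n/L\rceil$ blocks of at most $L$ consecutive chips. Changing one block alters at most $2L$ rows of $\mathbf X$, so it changes $\mathcal N(s)$ by at most $2L$. McDiarmid's bounded differences inequality [15] gives, for each $s$,

$$\Pr\big(|\mathcal N(s)-\mathbb E\mathcal N(s)|\ge N^{1-\delta/4}\big)\le2\exp\big(-\rho QN^{-\delta/2}/4\big)\le\exp(-N^{\delta/3}). \tag{12}$$

Choose $c_5$ with $c_1c_5^3\le\delta/5$, and then $c_4$ so that $u=c_5(\rho\log N)^{1/3}\ge u_0$. By (2), $\mathbb E\mathcal N(e^{-u})\ge N^{1-\delta/5}$. By (12), $\lambda_1\le e^{-u}$ except with probability $\exp(-N^{\delta/3})$. ■

### E. Proof of Theorem 3

*Part (i).* Use (11), and apply (2) and (12) at the levels $e^{-u}$ for the integers $u\in[u_0,u_1]$. With probability at least $1-1/N$, every integer $u_*\ge u_0$ satisfies

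$$\frac1N\sum_{\lambda_i\le e^{-u_*}}\frac1{\lambda_i}\ \le\ \sum_{u\ge u_*}e^{u+1-c_2u^3/\rho}+N^{-\delta/5}. \tag{13}$$

Taking $u_*=\lceil u_0\rceil$ proves (i).

*Part (ii).* Replacing linear shifts by circular ones changes at most $2L=o(N)$ rows, after padding with zeros. So it does not affect the limiting eigenvalue distribution. Let $I+Z$ be the normalized circular Gram matrix. Entries of $Z$ between equal delays vanish. With $i$ taken modulo $p$,

$$\frac{\mathbb E\operatorname{tr}Z^p}N=\frac1{Nn^p}\sum_{\substack{\ell,k,m\\ \ell_i\ne\ell_{i+1}}}\ \prod_{i=1}^pe\Big(\frac{(k_{i+1}-k_i)m_i}n\Big)\ \mathbb E\prod_{i=1}^p\xi_{m_i-\ell_i}\,\xi_{m_i-\ell_{i+1}} .$$

Fix $p$, so that $pL,pQ<n$ for large $N$. Expand the expectation in cumulants. This gives a sum over partitions of the $2p$ factors into blocks of even size, with the indices in each block equal. Pairings have weight one.

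A partition defines a directed multigraph whose $v\le p$ vertices are the blocks. Edge $i$ runs from the block of $\xi_{m_i-\ell_i}$ to the block of $\xi_{m_i-\ell_{i+1}}$. Let $g$ be the number of connected components.

The numbers $\ell_i-\ell_{i+1}$ must be the differences of a function on the vertices, and they sum to zero. This confines $\ell$ to a subspace of dimension at most $v-g+1$. Equality requires that every vertex have equal in-degree and out-degree.

Given $\ell$, the $m_i$ in each component are determined up to a common shift. Summing over that shift gives $n$ times a phase if the numbers $k_{i+1}-k_i$ sum to zero over the component, and gives zero otherwise. This confines $k$ to a subspace of dimension $p-g+1$.

The partition therefore contributes $O_p(\rho^{p-g}L^{v-p})$, with a further factor $1/L$ if some vertex is unbalanced. The only graphs that survive in the limit are disjoint unions of directed cycles. They correspond to permutations $\pi$ of the $p$ edges, and fixed points are excluded because $\ell_i\ne\ell_{i+1}$.

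For such a $\pi$, both $k$ and $\ell$ range over lattice points of

$$V_\pi=\Big\{x\in\mathbb R^p:\ \sum_{i\in\mathcal C}(x_{i+1}-x_i)=0\text{ for every cycle }\mathcal C\text{ of }\pi\Big\}.$$

The restrictions $\ell_i\ne\ell_{i+1}$ remove only proper subspaces of $V_\pi$. The phase is $e(b_\pi(k,\ell)/n)=e(\rho\,b_\pi(k/Q,\ell/L))$ for a fixed bilinear form $b_\pi$. The contribution is thus a Riemann sum, and

$$\frac{\mathbb E\operatorname{tr}Z^p}N\longrightarrow\mathsf m_p(\rho_*)=\sum_\pi\rho_*^{\,p-g(\pi)}I_\pi(\rho_*). \tag{14}$$

Here $I_\pi$ depends only on the limiting spread factor. It satisfies $|I_\pi|\le1$ and $I_\pi(\rho)=\mathrm{vol}_\pi^2+O_p(\rho)$, where

$$\mathrm{vol}_\pi=\lim_{L\to\infty}L^{-(p-g+1)}\,\big|V_\pi\cap\{0,\dots,L-1\}^p\big| .$$

Since $|\mathsf m_p|\le p!$, these moments of $\lambda-1$ determine a unique probability law $\nu_{\rho_*}$ on $[0,\infty)$. The expected eigenvalue distribution converges to it. By (12), the empirical distribution converges to it in probability.

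Passing to the limit in (2) gives

$$\nu_{\rho_*}\big([0,e^{-u})\big)\le e^{-c_2u^3/\rho_*},\qquad u\ge u_0. \tag{15}$$

Hence $F(\rho_*)=\int\lambda^{-1}d\nu_{\rho_*}$ is finite. The empirical averages of the bounded function $\min(\lambda^{-1},e^{u_*})$ converge in probability, and (13) controls the remainder as $u_*\to\infty$. This proves (ii).

*Part (iii).* We read off the first moments from (14).

- Clearly $\mathsf m_1=0$. For $p=2$ the phase is identically one, so $\mathsf m_2=\rho$.
- The two 3-cycles have $\mathrm{vol}_\pi=1$, so $\mathsf m_3=2\rho^2+O(\rho^3)$.
- The permutations $(12)(34)$ and $(14)(23)$ have $\mathrm{vol}_\pi=1$. The permutation $(13)(24)$ imposes $x_1+x_3=x_2+x_4$ and has $\mathrm{vol}_\pi=2/3$. So $\mathsf m_4=(2+\frac49)\rho^2+O(\rho^3)$.
- Since $g\le p/2$, both $\mathsf m_5$ and $\mathsf m_6$ are $O(\rho^3)$.

Now integrate the identity

$$\frac1\lambda=\sum_{p=0}^5(1-\lambda)^p+\frac{(1-\lambda)^6}\lambda$$

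against $\nu_\rho$. For small $\rho$ we may use (15) with the fixed value $\delta=1/4$, because $\nu_\rho$ does not depend on the sequence of dimensions. The last term then contributes at most $e^{u_0}\mathsf m_6+O(e^{-c/\rho})=O(\rho^3)$. Therefore

$$F(\rho)=1+\rho-2\rho^2+\big(2+\tfrac49\big)\rho^2+O(\rho^3)=1+\rho+\tfrac49\rho^2+O(\rho^3).\qquad ■$$
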